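\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Proposition}{Proposition}
\newcommand{\Ex}{{\sf E}}
\newcommand{\tr}{{\sf tr}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\qH}{{\bf H}}
\newcommand{\qX}{{\bf X}}
\newcommand{\qY}{{\bf Y}}
\newcommand{\qW}{{\bf W}}
\newcommand{\qI}{{\bf I}}
\newcommand{\wtqY}{\widetilde{\qY}}

\begin{document}

\title{A Square Law for the Antenna Cost of Low-Precision ADCs in MIMO Systems Without Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coarse analog-to-digital converters (ADCs) make large arrays affordable, and extra antennas are expected to restore the information they destroy. This paper asks how many antennas suffice for \emph{every} input when the channel and the data must be inferred jointly. We first prove that the information in a noisy sample of a Gaussian mixture about its component is concave in the \emph{square} of the signal-to-noise ratio (SNR). Hence, in Rayleigh fading with independent and identically distributed antennas, an $r$-fold increase of the noise is compensated by using $r^2N$ antennas in place of $N$. The relative loss of mutual information is at most $1/(2\sqrt N)$, whatever the code, pilots, number of users and block length. We then consider randomized ADCs with an output entropy of $B$ bits per real sample at SNR $P$. Their best worst-case antenna multiplier is exactly $\big(1+\frac{1+P}{4^B-1}\big)^2$. Vector converters approach this value, and a dithered scalar converter reaches it with $0.53$ extra bit. For scalar converters limited to $2^B$ levels, we obtain a similar guarantee under a peak power constraint, at the price of a logarithmic factor and a small additive loss.
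\end{abstract}

\section*{\sc I. Introduction}
A massive multiple-input multiple-output (MIMO) base station \cite{Marzetta} needs two analog-to-digital converters (ADCs) behind each of its many antennas. Converters with a few bits save cost and power, but they also corrupt the pilots from which channel state information at the receiver (CSIR) is obtained. Wen \emph{et al.} \cite{Wen15,Wen16} therefore proposed joint channel-and-data (JCD) estimation. In an example at $10$ dB, they found that a $3$-bit JCD receiver matches an unquantized one if it has about $1.4$ times as many antennas. The case for coarse ADCs depends on such multipliers. This one, however, was read from a replica formula for a single input law, and the Gaussian approximation behind formulas of that type was later found to be inexact \cite{Maillard}.

Other forms of the trade-off are known. With pilot-based linear receivers and $N$ antennas, the transmit power may fall like $1/\sqrt N$ \cite{Ngo}, and hardware distortion may grow like $\sqrt N$ \cite{Bjornson}. With maximum-ratio combining, one-bit ADCs were found to cost a factor of $2.2$--$2.3$ in antennas \cite{Li}. For optimal receivers, the noncoherent mutual information is quadratic in the signal-to-noise ratio (SNR) as the SNR vanishes \cite{Prelov}, and it is governed by Fisher information as $N\to\infty$ with the input dimension fixed \cite{Yang}. In statistics, error bounds are available for one-bit covariance estimators \cite{Dirksen}. A second-moment criterion for spiked covariance models is also known to be monotone in the spike strength when the sample size times the squared strength is fixed \cite[App.~M]{Perry}. To our knowledge, no earlier result compares optimal quantized and unquantized receivers for arbitrary inputs at finite size.

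In this paper, we obtain such a comparison without computing either mutual information. The key step is a new concavity property of Gaussian mixtures (Proposition~\ref{P1}). It turns the square-root scaling laws into an inequality that holds for every code (Proposition~\ref{P2}). We combine it with known quantizers whose error is exactly Gaussian, and we prove a matching converse. This determines the worst-case antenna multiplier when resolution is measured by output entropy (Proposition~\ref{P3}). Weaker guarantees are given for ADCs with a bounded number of levels (Propositions~\ref{P4} and~\ref{P5}).\footnote{Our performance measure is mutual information, i.e., the rate of an optimal receiver that treats the channel and the coded data jointly. We do not compare symbolwise error rates, and we make no claim about decoding complexity.}

\section*{\sc II. System Model}
We use the block-fading uplink of \cite{Wen15}, with $K$ users, $N$ receive antennas and blocks of $T$ symbols:
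\begin{equation}\label{eq:sys}
\qY_N=\frac{1}{\sqrt K}\qH\qX+\qW\in\bbC^{N\times T}.
\end{equation}
The matrices $\qH$, $\qW$ and $\qX$ are independent. The entries of $\qH$ and $\qW$ are independent and identically distributed (i.i.d.) with laws $\calN_\bbC(0,\sigma_h^2)$ and $\calN_\bbC(0,\sigma_w^2)$, and $\qH$ is unknown. The law of $\qX\in\bbC^{K\times T}$ is arbitrary, with a finite second moment. Pilots are deterministic columns of $\qX$, and random pilots are handled by conditioning on them.

Stack the in-phase and quadrature streams of an antenna and multiply by $\sqrt2/\sigma_w$. Given $\qX$, the antennas then observe i.i.d.\ vectors
\begin{equation}\label{eq:real}
y_n\sim\calN\big(0,\qI+C(\qX)\big)\quad\mbox{in }\bbR^{2T},
\end{equation}
where $C(\qX)$ is the real form of $\sigma_h^2\qX^\dag\qX/(K\sigma_w^2)$. The diagonal entries $C_{tt}$ are the SNRs of the samples. We say that the input has \emph{SNR $P$} if $\Ex\, C_{tt}\le P$ for all $t$, and \emph{peak SNR $P$} if $C_{tt}\le P$ almost surely for all $t$.

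An \emph{ADC of dimension $k$} is a map $q_\omega:\bbR^k\to{\mathbb Z}$ indexed by a random seed $\omega$. It is applied to consecutive groups of $k$ samples of each real stream, the last group being padded with zeros. Every group has an independent seed, which is known to the receiver. We write $\wtqY_N$ for the outputs and seeds of $N$ antennas. The ADC has \emph{rate $B$} at SNR $P$ if
\begin{equation}\label{eq:rate}
H\big(q_\omega(x)\,|\,\omega\big)\le kB\ \mbox{bits}
\end{equation}
for every random $x$ independent of $\omega$ with $\Ex\|x\|^2\le k(1+P)$. In particular, a scalar ($k=1$) quantizer with $2^B$ levels, as in \cite{Wen15}, has rate $B$. Information is in nats unless bits are specified.

The \emph{antenna multiplier} $c(q,P)$ of an ADC is the infimum of all $c$ such that
\begin{equation}\label{eq:mult}
\liminf_{N\to\infty}\ \inf\ \frac{I(\qX;\wtqY_{\lceil cN\rceil})}{I(\qX;\qY_N)}\ge1 .
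\end{equation}
The inner infimum runs over all $K$, all $T$, and all inputs with SNR $P$ and $I(\qX;\qY_N)>0$. Thus $c(q,P)$ is the factor that a designer can guarantee without knowing the load, the coherence time or the signaling.

\section*{\sc III. Randomized Quantization}
We say that an ADC \emph{emulates noise level} $r=1+\tau^2$ if some function of its output and seed has law $\calN(x,\tau^2\qI)$ for every fixed input $x$. The receiver can then synthesize the unquantized model (\ref{eq:real}) with $\qI$ replaced by $r\qI$. The three constructions below are known \cite{Wilson,Agustsson,Hegazy,LiElGamal}. We record the constants that we need.

\emph{Scalar ADC.} Let $U$ and $V$ be uniform on $[0,1]$ and $[-\frac12,\frac12]$, respectively. For a step size $W$, put
\begin{equation}\label{eq:dither}
J=\lfloor x/W+U\rfloor,\qquad \hat x=W\big(J-U+\tfrac12\big).
\end{equation}
For every $x$, the error $\hat x-x$ is distributed as $WV$. Take the seed $(U,W)$ with $W=2\tau\chi_3$, where $\chi_3$ is the norm of a standard Gaussian vector in $\bbR^3$. A coordinate of a uniform point on the unit sphere of $\bbR^3$ is uniform on $[-1,1]$, so $WV\sim\calN(0,\tau^2)$.

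The dither identity of \cite{Zamir} gives $H(J|U,W)=h(x+WV|W)-\Ex\ln W$. The first term is at most $\frac12\ln\big(2\pi e(1+P+\tau^2)\big)$. Moreover, $\Ex\ln\chi_3=1-\frac12(\gamma_{\rm E}+\ln2)$, where $\gamma_{\rm E}$ is Euler's constant. The ADC therefore has rate
\begin{equation}\label{eq:scalar}
\frac12\log_2\Big(1+\frac{1+P}{\tau^2}\Big)+b_0,
\end{equation}
where $b_0\triangleq\frac12\log_2(\pi e^{\gamma_{\rm E}-1})\approx0.521$.

\emph{Vector ADC.} Let $Q=\calN(0,(1+P+\tau^2)\qI_k)$. The Poisson functional representation \cite[proof of Thm.~1]{LiElGamal} uses a common seed to map $x$ to an integer $J\ge1$. From $J$ and the seed, one recovers an exact sample of $\calN(x,\tau^2\qI)$. In bits, the index satisfies
\begin{align*}
\Ex\{\log_2J\,|\,x\}&\le D\big(\calN(x,\tau^2\qI)\,\|\,Q\big)+2,\\
H(J)&\le\Ex\log_2J+\log_2(\Ex\log_2J+1)+1 .
\end{align*}
If $\Ex\|x\|^2\le k(1+P)$, the mean divergence is at most $\frac k2\log_2(1+(1+P)/\tau^2)$. We thus obtain the rate (\ref{eq:scalar}) with $b_0$ replaced by $O(\log k/k)$.

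\emph{Scalar ADC with a minimum step.} The step $2\tau\chi_3$ can be arbitrarily small. Wilson's layered multishift coupler \cite{Wilson} avoids this. It provides a random pair $(W,Z)$, independent of $V$, with
\begin{equation}\label{eq:wilson}
Z+WV\sim\calN(0,\tau^2),\qquad W\ge w_0\triangleq2\tau\sqrt{2\ln2}.
\end{equation}
Using this $W$ in (\ref{eq:dither}) and reconstructing $\hat x+Z$ again emulates noise level $1+\tau^2$.

\section*{\sc IV. Performance Analysis}
It remains to find how many antennas compensate for additional noise. With perfect CSIR, the mutual information is concave in the SNR \cite{Guo}. Without CSIR this is false, but the following substitute holds.

\begin{Proposition}\label{P1}
Let $\theta$ be any random variable. Given $\theta$, let $z\in\bbR^d$ be Gaussian with mean $\mu_\theta$ and covariance $C_\theta$, and assume $\Ex\|z\|^2<\infty$. Let $w\sim\calN(0,\qI)$ be independent of $(\theta,z)$. Then
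\[
f(\gamma)\triangleq I(\theta;\sqrt\gamma\,z+w),\qquad\gamma\ge0,
\]
is a concave function of $\gamma^2$. In particular, $f(\gamma/r)\ge f(\gamma)/r^2$ for all $r\ge1$.
\end{Proposition}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

No condition is placed on the dimension or on the spectra of the matrices $C_\theta$. Since the law of $\theta$ is arbitrary, the result applies to the posterior law given the other antennas. This is what allows us to pass from one antenna to an array.

\begin{Proposition}\label{P2}
(a) Given $\theta$, let $y_i=z_i+w_i$, $1\le i\le n$, be independent, with each pair $(z_i,w_i)$ as in Proposition~\ref{P1}. Let $y_i'=z_i+\sqrt r\,w_i$ with $r\ge1$. Let the random set $\calS$ contain each index independently with probability $p_i=r^{-2}$. Then
\begin{equation}\label{eq:thin}
I(\theta;y_1',\dots,y_n')\ge I\big(\theta;(y_i)_{i\in\calS}\,\big|\,\calS\big).
\end{equation}
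For any $i$ such that $z_i$ is a function of $\theta$, one may take $p_i=r^{-1}$.

(b) In the model (\ref{eq:sys}), let the ADC emulate noise level $r$. Then, for all $K$, $T$, $N$, all inputs, and all $N'\ge r^2N$,
\begin{equation}\label{eq:square}
I(\qX;\wtqY_{N'})\ge\Big(1-\frac1{2\sqrt N}\Big)\,I(\qX;\qY_N).
\end{equation}
\end{Proposition}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

In words, multiplying the noise at all antennas by $r$ is never worse than keeping a random fraction $r^{-2}$ of them. The proof of (\ref{eq:square}) uses only that, given $\qX$, the noiseless antenna signals are i.i.d.\ and Gaussian. It therefore covers unequal path losses, transmit correlation, and time- or frequency-selective Rayleigh fading. It also holds after conditioning on the signals of any set of users. Hence the uplink capacity region with $N'$ quantized antennas contains the region with $N$ ideal antennas, scaled by $1-1/(2\sqrt N)$.

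We now show that the square in (\ref{eq:square}) cannot be avoided by any ADC. For $x\sim\calN(0,(1+P)\qI_k)$, define the normalized distortion
\[
D(q)\triangleq\max_{i\le k}\ \frac{\Ex\big(x_i-\Ex\{x_i\,|\,q_\omega(x),\omega\}\big)^2}{1+P},
\]
and let
\begin{equation}\label{eq:Psi}
\Psi(B,P)\triangleq\Big(1+\frac{1+P}{4^B-1}\Big)^2 .
\end{equation}

\begin{Proposition}\label{P3}
Let $P>0$ and $B>0$. Every ADC satisfies
\begin{equation}\label{eq:conv}
c(q,P)\ge\Big(1+\frac{(1+P)D(q)}{1-D(q)}\Big)^2,
\end{equation}
where the right-hand side is infinite if $D(q)=1$. Over the ADCs of rate $B$ and of all dimensions,
\begin{equation}\label{eq:main}
\inf_q\ c(q,P)=\Psi(B,P).
\end{equation}
If $B>b_0$, there is a scalar ADC of rate $B$ with $c(q,P)\le\Psi(B-b_0,P)$.
\end{Proposition}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

For a scalar ADC, the bracket in (\ref{eq:conv}) is the noise inflation of the usual Bussgang model. The inputs that force (\ref{eq:conv}) have independent users and peak SNR $P$. They use $K=T$ large, so a given system may need fewer antennas than this worst case.

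Two special cases of Proposition~\ref{P2}(a) are worth noting. First, suppose that $\qH$ is known. The noiseless signals are then functions of $\qX$, and (\ref{eq:square}) holds conditionally on $\qH$ as soon as $N'\ge rN$. The square is thus due to the missing CSIR.

Second, exchange the roles of $\qH$ and $\qX$. Let $\qH$ have any law with a finite second moment. Let $\qX_1$ consist of $T_1$ i.i.d.\ pilot columns, followed by $T_2$ columns of i.i.d.\ Gaussian data, and write $G(T_1,T_2)=I(\qH;\qY_N|\qX_1)$. Apply (\ref{eq:thin}) to the received columns with $\theta=\qH$, and then apply the argument for part (b) to each phase. The quantized counterpart of $G$ satisfies
\[
\widetilde G(T_1',T_2')\ge\Big(1-\frac1{2\sqrt{T_1}}\Big)\Big(1-\frac1{2\sqrt{T_2}}\Big)G(T_1,T_2)
\]
whenever $T_1'\ge rT_1$ and $T_2'\ge r^2T_2$. This bounds the lengthening of the two phases that JCD channel estimation requires with such ADCs.

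The scalar ADC of Proposition~\ref{P3} has a small entropy but an unbounded range. The next result limits the number of levels.

\begin{Proposition}\label{P4}
Let $B\ge1$ be an integer, let $0<\epsilon\le\frac12$, and put
\[
r=1+\frac{(1+P)\log_2(1/\epsilon)}{(2^B-1)^2}.
\]
There is a scalar uniform quantizer with a random step, a random offset and at most $2^B$ levels that has the following property. For all inputs with peak SNR $P$ and all $N'\ge r^2N$,
\begin{multline*}
I(\qX;\wtqY_{N'})\ge\Big(1-\frac1{2\sqrt N}\Big)I(\qX;\qY_N)\\
-(4+2^{B-1})\,N'T\epsilon .
\end{multline*}
\end{Proposition}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

The undithered quantizers of \cite{Wen15} also admit a multiplier that does not grow with the system, provided that the inputs are restricted.

\begin{Proposition}\label{P5}
Let the ADC be a fixed scalar quantizer with a threshold at zero. Assume that almost surely $C_{tt}=P$ for all $t$, and that the spectral norm satisfies $\|C(\qX)\|\le L$. There is an absolute constant $c_0$ such that $I(\qX;\wtqY_{N'})\ge I(\qX;\qY_N)$ whenever $N'\ge c_0(1+P)^2(1+L)^2N$.
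\end{Proposition}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

Quadrature phase shift keying (QPSK) pilots and data of equal power satisfy the first assumption. For i.i.d.\ symbols with $K\to\infty$ and $T/K\to\beta$, we have $\|C(\qX)\|\to P(1+\sqrt\beta)^2$. The second assumption then holds for any larger $L$ once a vanishing fraction of the blocks is removed.

\section*{\sc V. Numerical Results}
Table~\ref{tab} evaluates Proposition~\ref{P3} at $P=10$, the SNR of the example in \cite{Wen15}. The last row inserts the Lloyd--Max distortions \cite{Max} into (\ref{eq:conv}). It is therefore a lower bound for every scalar ADC with $2^B$ levels.

\begin{table}[h]
\caption{Worst-case antenna multipliers at $10$ dB.}\label{tab}
\centering
\begin{tabular}{l|cccc}
$B$ & 1 & 2 & 3 & 4\\ \hline
Rate $B$, any dimension (exact) & 21.8 & 3.00 & 1.38 & 1.09\\
Rate $B$, scalar (upper bound) & 160.3 & 6.89 & 1.86 & 1.19\\
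$2^B$ levels, scalar (lower bound) & 53.0 & 6.07 & 1.94 & 1.22
\end{tabular}
\end{table}

The factor $1.4$ found in \cite{Wen15} thus does not extend to all inputs: no $8$-level scalar ADC can guarantee less than about $1.94$. An entropy-coded scalar ADC of the same rate guarantees about $1.86$. For two-level scalar ADCs, (\ref{eq:conv}) exceeds $\pi^2/4\approx2.47$ at every SNR and grows quadratically with $P$.

\section*{\sc VI. Conclusion}
In Rayleigh fading without CSIR, the worst-case antenna cost of additional noise is the square of the noise inflation. This law gives the exact worst-case multiplier for ADCs of a given output entropy, and the scalar optimum to within $0.53$ bit. We have not determined the exact multiplier for ADCs with $2^B$ levels. In particular, we do not know whether the logarithm in Proposition~\ref{P4} is necessary.

\section*{\sc Appendix A: Proof of Proposition \ref{P1}}
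Assume first that $\mu_\theta$ and $C_\theta$ are bounded. Fix $\gamma>0$ and put $y=\sqrt\gamma z+w$. Let $p_\theta$ be the density of $y$ given $\theta$, and let $p=\Ex\,p_\theta$. We write $\langle\cdot\rangle$ for the average over $\theta$ given $y$. Define
\begin{align*}
M&=\qI-(\qI+\gamma C_\theta)^{-1}, & \bar M&=\langle M\rangle, & \Delta&=M-\bar M,\\
\xi&=\nabla\ln(p_\theta/p), & \Gamma&=\langle\xi\xi^{\sf T}\rangle, & \eta&=-\nabla\ln p .
\end{align*}
Then $0\preceq M\preceq\qI$, $\langle\Delta\rangle=0$ and $\langle\xi\rangle=0$. For any function $F(\theta,y)$,
\begin{equation}\label{eq:rule}
\partial_j\langle F\rangle=\langle\partial_jF\rangle+\langle F\xi_j\rangle .
\end{equation}
Since $-\nabla\ln p_\theta=(\qI-M)(y-\sqrt\gamma\mu_\theta)=\eta-\xi$, the rule (\ref{eq:rule}) gives the Jacobians
\begin{equation}\label{eq:jac}
\nabla\eta=\qI-\bar M-\Gamma,\qquad\nabla\xi=\Delta-\Gamma .
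\end{equation}

We begin with the derivatives of $f$. The Gaussian conditioning formulas give
\[
\sqrt\gamma\big(\Ex\{z|y,\theta\}-\Ex\{z|y\}\big)=\xi,\qquad\gamma\,{\rm Cov}(z|y,\theta)=M,
\]
and hence $\gamma\,{\rm Cov}(z|y)=\bar M+\Gamma$. The first two derivatives of $I(z;y)$ in $\gamma$ are $\frac12\Ex\,\tr\,{\rm Cov}(z|y)$ and $-\frac12\Ex\|{\rm Cov}(z|y)\|_{\sf F}^2$ \cite{Guo,Payaro}. The same formulas hold conditionally on $\theta$. Put $a\triangleq\Ex\|\Delta\|_{\sf F}^2$. As $f=I(z;y)-I(z;y|\theta)$, we obtain
\begin{align}
2\gamma f'&=\Ex\|\xi\|^2,\label{eq:f1}\\
2\gamma^2f''&=\Ex\|M\|_{\sf F}^2-\Ex\|\bar M+\Gamma\|_{\sf F}^2\le a-2\Ex\{\xi^{\sf T}\bar M\xi\}.\label{eq:f2}
\end{align}

Next, we bound $a$ by using the identity $\Ex\{\eta^{\sf T}\phi(y)\}=\Ex\{{\rm div}\,\phi(y)\}$ twice. The integrations by parts are valid because $p$ has Gaussian tails and our test fields and their derivatives grow at most polynomially. The matrices $\partial_j\Delta=-\partial_j\bar M$ and $\Gamma$ depend on $y$ only. Their products with a single factor $\xi$ or $\Delta$ therefore vanish under $\langle\cdot\rangle$. By (\ref{eq:rule}) and (\ref{eq:jac}),
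\begin{align*}
{\rm div}\langle\Delta\xi\rangle&=\tr\langle\Delta^2\rangle+\langle\xi^{\sf T}\Delta\xi\rangle,\\
{\rm div}\big(\langle\Delta^2\rangle\eta\big)&=\tr\big(\langle\Delta^2\rangle(\qI-\bar M-\Gamma)\big)+\langle\xi^{\sf T}\Delta^2\rangle\eta .
\end{align*}
Let $u=\Delta\eta$. Since $\langle\Delta^2\rangle$ and $\bar M+\Gamma$ are positive semidefinite, these two test fields give
\begin{align}
a&=\Ex\{\xi^{\sf T}u\}-\Ex\{\xi^{\sf T}\Delta\xi\},\label{eq:s1}\\
a&\ge\Ex\|u\|^2-\Ex\{\xi^{\sf T}\Delta u\}.\label{eq:s2}
\end{align}
Subtract (\ref{eq:s2}) from twice (\ref{eq:s1}) and complete the square in $u$:
\begin{align*}
a&\le\Ex\big\{2(\xi+\tfrac12\Delta\xi)^{\sf T}u-\|u\|^2-2\xi^{\sf T}\Delta\xi\big\}\\
&\le\Ex\big\{\|\xi+\tfrac12\Delta\xi\|^2-2\xi^{\sf T}\Delta\xi\big\}\\
&=\Ex\big\{\xi^{\sf T}(\qI-\Delta+\tfrac14\Delta^2)\xi\big\}.
\end{align*}
Now $\Delta^2\preceq2M^2+2\bar M^2\preceq2M+2\bar M$, so that
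\[
\qI-\Delta+\tfrac14\Delta^2\preceq\qI-\tfrac12M+\tfrac32\bar M\preceq\qI+2\bar M .
\]
Thus $a\le\Ex\|\xi\|^2+2\Ex\{\xi^{\sf T}\bar M\xi\}$. With (\ref{eq:f1}) and (\ref{eq:f2}), this yields $\gamma f''\le f'$. Hence $f'(\gamma)/\gamma$ is nonincreasing, which is concavity in $\gamma^2$. Continuity at zero follows from $0\le f(\gamma)\le\frac\gamma2\Ex\|z\|^2$.

Finally, we remove the boundedness assumption. Let $E$ be the event $\|\mu_\theta\|+\|C_\theta\|\le R$, and let $f_R$ be defined as $f$ under the law conditioned on $E$. By the chain rule,
\[
0\le f(\gamma)-\Pr(E)f_R(\gamma)\le H(1_E)+\tfrac\gamma2\Ex\{\|z\|^21_{E^c}\}.
\]
The right-hand side vanishes as $R\to\infty$. Hence $f$ is a pointwise limit of functions that are concave in $\gamma^2$.

\section*{\sc Appendix B: Proof of Proposition \ref{P2}}
(a) Let $y_i''$ equal $y_i$ if $i\in\calS$, and an erasure symbol otherwise. We replace $y_i'$ by $y_i''$ one index at a time. At step $i$, let $O$ denote the other $n-1$ observations in their current form. The mutual information decreases by
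\[
I(\theta;y_i'|O)-p_i\,I(\theta;y_i|O).
\]
Given $O$, the pair $(\theta,z_i)$ almost surely satisfies the assumptions of Proposition~\ref{P1}, with $\theta$ following its posterior law. The vectors $y_i$ and $y_i'/\sqrt r$ correspond to $\gamma=1$ and $\gamma=1/r$. The decrease is therefore nonnegative for $p_i=r^{-2}$. If $z_i$ is a function of $\theta$, then $f$ is concave in $\gamma$ \cite{Guo}, and $p_i=r^{-1}$ suffices.

(b) By data processing, $\wtqY_{N'}$ is at least as informative as $N'$ unquantized antennas at noise level $r$. Let $F(n)=I(\qX;\qY_n)$. Part (a), followed by further thinning, gives $I(\qX;\wtqY_{N'})\ge\Ex F(\kappa)$, where $\kappa$ is binomial with $N'$ trials and mean $N$.

Since the antennas are i.i.d.\ given $\qX$, the function $F$ is nonnegative, nondecreasing and concave. Thus $F(n)\ge F(N)\min(n,N)/N$. The claim follows from
\[
\Ex\min(\kappa,N)=N-\tfrac12\Ex|\kappa-N|\ge N-\tfrac12\sqrt N .
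\]

\section*{\sc Appendix C: Proof of Proposition \ref{P3}}
By (\ref{eq:square}), an ADC that emulates noise level $1+\tau^2$ has $c(q,P)\le(1+\tau^2)^2$. Setting (\ref{eq:scalar}) equal to $B$ gives the scalar bound. For any $\tau^2>(1+P)/(4^B-1)$, the vector ADC has rate $B$ when $k$ is large. This gives the upper bound in (\ref{eq:main}).

Conversely, an ADC of rate $B$ has $D(q)\ge4^{-B}$ by the Gaussian rate-distortion bound. The lower bound in (\ref{eq:main}) therefore follows from (\ref{eq:conv}), which we now prove. Write $D=D(q)$, $\sigma^2=1+P$ and $\nu=\sigma^2D/(1-D)$.

First, we choose the input. Fix $N\ge P^{-2}$ and let $K=T=mk$. Let $e\in\bbR^k$ be the coordinate vector that attains the maximum in the definition of $D$, and let $v=(e,\dots,e)/\sqrt m\in\bbR^T$. Users $2,\dots,K$ send fixed real orthogonal sequences that span $v^\perp$. User $1$ sends an equiprobable bit $b$ by on-off keying along $v$. We choose the amplitudes so that each real stream $y$ has covariance
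\[
\sigma^2(\qI-vv^{\sf T})+s\,vv^{\sf T},\qquad s=s_b\triangleq1+b/\sqrt N .
\]
This input has peak SNR $P$. Because $\qX$ is real, all the real streams are independent given $b$.

Let $g(n,\lambda)$ be the mutual information between $b$ and $n$ i.i.d.\ samples of $\calN(0,s_b+\lambda)$. The statistic $v^{\sf T}y$ is sufficient, so $I(\qX;\qY_N)=g(2N,0)$ for every $m$.

Next, we let $m\to\infty$ in the quantized system. Take as reference the law with $s=\sigma^2$, under which the samples are i.i.d. The likelihood ratio of a stream is $\ell_s(v^{\sf T}y)$, where
\[
\ell_s(u)=\frac{\sigma}{\sqrt s}\exp\Big(-\frac{u^2}2\Big(\frac1s-\frac1{\sigma^2}\Big)\Big)
\]
is bounded and Lipschitz for $1\le s\le\sigma^2$. Let $O$ collect the outputs and seeds of the stream. Its likelihood ratio is $\Lambda_s=\Ex\{\ell_s(v^{\sf T}y)|O\}$, computed under the reference law.

Under that law, split $v^{\sf T}y=\bar u+\zeta$ with $\bar u=\Ex\{v^{\sf T}y|O\}$. The $m$ groups are i.i.d., so $\bar u$ converges in law to $\calN(0,\sigma^2(1-D))$. Given $O$, the variable $\sqrt m\,\zeta$ is a sum of $m$ independent centered terms. By the law of large numbers, their average conditional variance tends to $\sigma^2D$, and their average conditional third absolute moment stays bounded. By Lyapunov's theorem, the conditional law of $\zeta$ tends to $\calN(0,\sigma^2D)$ in probability.

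The translates of $\ell_s$ are uniformly bounded and uniformly Lipschitz. Therefore, for both values of $s$,
\[
\Lambda_s-\int\ell_s\big(\bar u+\sigma\sqrt D\,t\big)\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,{\rm d}t\ \to\ 0
\]
in probability.

Now consider the scalar observation $u+\sqrt\nu\,w$, with $u\sim\calN(0,s)$ and $w\sim\calN(0,1)$. When $s=\sigma^2$, the posterior of $u$ is Gaussian with variance $\sigma^2D$, and its mean has law $\calN(0,\sigma^2(1-D))$. The pair $(\Lambda_{s_0},\Lambda_{s_1})$ thus converges in law to the pair of likelihood ratios of this observation. For a fixed number of streams, the mutual information with $b$ is the reference expectation of a continuous function of these bounded ratios. Hence, for every fixed $N'$,
\[
\lim_{m\to\infty}I(\qX;\wtqY_{N'})=g(2N',\nu).
\]
If $D=1$, the limit is zero and the proof is complete.

Finally, let $N\to\infty$ with $N'=\lceil cN\rceil$. The Fisher information for the variance of $\calN(0,1+\nu)$ is $1/(2(1+\nu)^2)$. By the central limit theorem, the log-likelihood ratio of the $2N'$ samples tends in law to $\calN(\pm\delta/2,\delta)$ under the two hypotheses, where $\delta=c/(1+\nu)^2$. It follows that $g(2N',\nu)\to\iota(\delta)$, where $\iota(\delta)\triangleq I(b;\sqrt\delta\,b+w)$ is strictly increasing. In the same way, $g(2N,0)\to\iota(1)$.

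The left-hand side of (\ref{eq:mult}) is therefore at most $\iota(\delta)/\iota(1)$. This is less than one when $c<(1+\nu)^2$, which proves (\ref{eq:conv}).

\section*{\sc Appendix D: Proof of Proposition \ref{P4}}
Use the quantizer (\ref{eq:dither}) with the step (\ref{eq:wilson}) and $\tau^2=r-1$. Put $A=\sqrt{2(1+P)\ln(1/\epsilon)}$, so that $2A=(2^B-1)w_0$. Let $J$ be the index of a sample $x$, and let $J'$ be the index of $x$ clipped to $[-A,A]$. The ADC outputs $J'$. Since $W\ge w_0$, this index takes at most $2^B$ values for each seed.

The unclipped indices satisfy (\ref{eq:square}). Replacing them by the clipped ones loses at most the sum of the entropies of $R=J-J'$ over the $2N'T$ samples. Given $\qX$, the sample $x$ is centered Gaussian with variance at most $1+P$. Averaging over $U$ first, we get
\begin{align*}
\Ex|R|&\le\frac{\Ex(|x|-A)_+}{w_0}\le\frac1{w_0}\int_A^\infty e^{-\frac{t^2}{2(1+P)}}\,{\rm d}t\\
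&\le\frac{(1+P)\epsilon}{Aw_0}=\frac{(2^B-1)\epsilon}{4\ln(1/\epsilon)}.
\end{align*}
The entropy of $R$ is at most its cross-entropy with the distribution $\frac{1-\epsilon}{1+\epsilon}\epsilon^{|j|}$ on ${\mathbb Z}$. Since $\ln\frac{1+\epsilon}{1-\epsilon}\le2.2\,\epsilon$ for $\epsilon\le\frac12$,
\[
H(R)\le\ln\frac{1+\epsilon}{1-\epsilon}+\frac{(2^B-1)\epsilon}4\le(2+2^{B-2})\epsilon .
\]
Summing over the samples proves the claim.

\section*{\sc Appendix E: Proof of Proposition \ref{P5}}
By data processing, we may assume that an antenna outputs $s={\rm sign}(z+w)$, where $z\sim\calN(0,C)$ and $w\sim\calN(0,\qI)$. Let $p_C$ be the law of $s$, and put
\[
d(C,C')=-\ln\sum_s\sqrt{p_C(s)p_{C'}(s)} .
\]
Below, $c_1,c_2,\dots$ are positive absolute constants.

First, we reduce the claim to a comparison of pairs, by a change-of-measure argument of the kind used in \cite{Zhang}. Draw $\qX'$ from the posterior law given $\wtqY=\wtqY_{N'}$, conditionally independently of $\qX$. Write $C=C(\qX)$ and $C'=C(\qX')$.

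Apply the Donsker--Varadhan inequality to $I(\wtqY;\qX'|\qX)$, with the test function $\frac12\ln\big(p(\wtqY|\qX')/p(\wtqY|\qX)\big)$. This function has mean zero, because $\qX$ and $\qX'$ are exchangeable given $\wtqY$. Hence
\begin{equation}\label{eq:dv}
N'\,\Ex\,d(C,C')\le I(\wtqY;\qX'|\qX)=I(\qX;\wtqY)-I(\qX;\qX').
\end{equation}
The divergence of $\calN(0,\qI+C)$ from $\calN(0,\qI+C')$ is at most $\frac14\|C-C'\|_{\sf F}^2$. Generating $\qY_N$ independently of $\qX'$ given $\qX$, we get
\begin{equation}\label{eq:up}
I(\qX;\qY_N)\le I(\qX;\qX')+\tfrac N4\,\Ex\|C-C'\|_{\sf F}^2 .
\end{equation}
By (\ref{eq:dv}) and (\ref{eq:up}), it suffices to prove that
\begin{equation}\label{eq:pair}
d(C,C')\ge\frac{c_1\|C-C'\|_{\sf F}^2}{(1+P)^2(1+L)^2}.
\end{equation}

Next, we show that $s$ is concentrated. Let $\varphi$ be convex and $1$-Lipschitz. Given $z$, the coordinates of $s$ are independent and bounded. By Talagrand's inequality \cite{Talagrand}, $\varphi(s)$ is then sub-Gaussian around $F(z)=\Ex\{\varphi(s)|z\}$, with an absolute constant. Moreover, $\nabla F(z)=\Ex\{w(\varphi(s)-F(z))|z\}$, so $\|\nabla F\|^2\le{\rm Var}(\varphi(s)|z)\le c_2$. Combining this with Gaussian concentration for $F(z)$ gives
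\begin{equation}\label{eq:cc}
\Pr\big(|\varphi(s)-\Ex\varphi(s)|\ge t\big)\le2e^{-t^2/\rho},\qquad\rho=c_3(1+L).
\end{equation}
Adamczak \cite{Adamczak} proved that a centered vector satisfying (\ref{eq:cc}) for all such $\varphi$ obeys, for every matrix $A$,
\[
\Pr\big(|s^{\sf T}As-\Ex\,s^{\sf T}As|\ge t\big)\le2e^{-c_4\min\big(\frac{t^2}{\rho^2\|A\|_{\sf F}^2},\,\frac t{\rho\|A\|}\big)} .
\]
Integrating this tail bound, we obtain
\begin{equation}\label{eq:hw}
\ln\Ex\,e^{\lambda(s^{\sf T}As-\Ex\,s^{\sf T}As)}\le c_5\lambda^2\rho^2\|A\|_{\sf F}^2
\end{equation}
whenever $|\lambda|\rho\|A\|\le c_6$.

Finally, take $A=\Ex_C\{ss^{\sf T}\}-\Ex_{C'}\{ss^{\sf T}\}$. The means of $s^{\sf T}As$ under $C$ and $C'$ differ by $\|A\|_{\sf F}^2$. Applying (\ref{eq:cc}) to linear functions gives $\|A\|\le c_7\rho$. For $i\ne j$, the arcsine law gives $\Ex_C\{s_is_j\}=\frac2\pi\arcsin\frac{C_{ij}}{1+P}$. Since $C-C'$ has zero diagonal, it follows that
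\[
\|A\|_{\sf F}\ge\frac{2\,\|C-C'\|_{\sf F}}{\pi(1+P)} .
\]
By the Cauchy--Schwarz inequality and (\ref{eq:hw}),
\begin{align*}
d(C,C')&\ge-\tfrac12\ln\Ex_C\,e^{-\lambda s^{\sf T}As}-\tfrac12\ln\Ex_{C'}e^{\lambda s^{\sf T}As}\\
&\ge\big(\tfrac12\lambda-c_5\lambda^2\rho^2\big)\|A\|_{\sf F}^2 .
\end{align*}
Choosing $\lambda=c_8/\rho^2$ with $c_8$ small enough proves (\ref{eq:pair}).

\end{document}
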